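\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\popa}{\mathscr{A}}
\newcommand{\cH}{\mathscr{H}}
\newcommand{\cG}{\mathscr{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]

\title{Testing for asymmetric nodes in directed graphs: sharp thresholds and an optimal test under the Stochastic co-Blockmodel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Co-clustering a directed graph often turns up a few nodes whose outgoing edges place them in one cluster and whose incoming edges place them in another. In a sparse graph, chance alone makes a constant fraction of the $n$ nodes look this way. This paper determines when true asymmetric nodes can be told apart from chance. The null hypothesis leaves the undirected graph arbitrary and gives every node its own unknown tendency to send rather than receive. The alternative is the two block, degree corrected Stochastic co-Blockmodel with bounded expected degrees.

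Away from critical parameter values, a consistent test exists if and only if three conditions hold: the blocks are above a Kesten--Stigum threshold, the graph is above the threshold for long directed cycles, and the number of asymmetric nodes is of larger order than $\sqrt n$. The test runs in polynomial time and is valid in finite samples. When the alternative has order $\sqrt n$ asymmetric nodes and equal sending and receiving weights, an explicit movement score gives an asymptotically most powerful conditional test, all the way down to the Kesten--Stigum threshold.
\end{abstract}

\section*{Introduction}

A node in a directed network plays two roles, sender and receiver. Rohe, Qin, and Yu \cite{rqy} proposed to give each role its own cluster label. They introduced the Stochastic co-Blockmodel and the spectral algorithm \textsc{di-sim}, and their main empirical findings concern the few nodes whose two labels disagree. For example, they found six such nodes among 549 political blogs.

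Their theory does not say whether findings of this kind are real. It bounds the fraction of misclustered nodes, and the asymmetric nodes can be far fewer than the misclustered ones. Better clustering cannot remove this difficulty. With bounded degrees, even when the two partitions are identical, a constant fraction of the nodes send only to one block and receive only from the other. Moreover, each node has its own sending and receiving weights, and a bounded number of edges cannot estimate them.

This paper shows that valid and optimal inference is possible all the same. It makes three contributions. The first is a test. Section \ref{sec:test} combines a classical conditional null distribution with two new statistics. The second is the detection boundary. Theorem \ref{thm:boundary} shows that $\sqrt n$ asymmetric nodes is the critical number, and it locates the two phase transitions below which no number is enough. The third is optimal power. Theorem \ref{thm:power} shows that a movement score computed from belief propagation is asymptotically most powerful at the scale $\sqrt n$.

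Several features separate these results from earlier work. First, the degrees are bounded, so neither the labels nor the degree parameters can be estimated consistently. Second, the test finds a signal of size $\sqrt n$ beneath order $n$ clustering errors. Third, one of the two phase transitions has no analogue in undirected community detection. It is the price of allowing nodes to differ in their tendency to send. Finally, no proof assumes a large signal to noise ratio.

\section{Testing for asymmetry}\label{sec:test}

\subsection{A null hypothesis for directed graphs}

Let $A_{ij}$ be the number of edges from $i$ to $j$, and let $O_i=\sum_jA_{ij}$. Write $A=(G,\omega)$, where $G$ is the undirected multigraph and $\omega$ lists the directions of its edges. Parallel edges are distinguishable, and a loop has only one direction.

\begin{definition}\label{def:null}
A distribution belongs to the \textbf{null hypothesis} $\cH$ if there are positive, possibly random, scores $a_1,\dots,a_n$ such that, given $G$ and the scores, the directions are independent and an edge $\{i,j\}$ points from $i$ to $j$ with probability $a_i/(a_i+a_j)$. The law of $G$ is arbitrary. The subfamily with equal scores is $\cH_0$.
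\end{definition}

This is the Bradley--Terry model \cite{bt} for the directions. It holds whenever the $A_{ij}$ are independent Poisson variables with means $\theta^y_i\theta^z_jS_{ij}$ and $S$ is symmetric; take $a_i=\theta_i^y/\theta_i^z$. So $\cH$ contains every degree corrected model with one partition and a symmetric block matrix, for any number of blocks. It also contains symmetric mixed membership models. In particular, a node that merely sits between two clusters is not evidence against $\cH$.

The \textbf{fiber} of $A$ is the set of orientations of $G$ that have the same out-degrees as $A$. Its members are obtained by reversing unions of edge disjoint directed cycles.

\subsection{The \textsc{reorient} algorithm}

\noindent\fbox{\begin{minipage}{0.96\textwidth}
\textsc{reorient}

Input: $A=(G,\omega_0)$, a level $\alpha$, and a number of resamples $T$.
\begin{enumerate}
\item[(1)] Draw $\omega_1,\dots,\omega_T$ independently and uniformly from the fiber of $A$.
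\item[(2)] Construct a statistic $Z$. It may depend on $G$ and, symmetrically, on $\omega_0,\dots,\omega_T$.
\item[(3)] Rank $Z(\omega_0),\dots,Z(\omega_T)$ in decreasing order, breaking ties at random.
\end{enumerate}
Output: Reject if the rank of $Z(\omega_0)$ is at most $\alpha(T+1)$.
\end{minipage}}

\begin{prop}\label{prop:valid}
\textsc{reorient} has level $\alpha$ under $\cH$. This remains true if it is applied to a random subset of the edges, chosen independently of the directions, and the other edges are used freely in step (2).
\end{prop}

\begin{proof}
Given $G$ and the scores, the probability of $\omega$ is proportional to $\prod_ia_i^{O_i}$. This is constant on each fiber, so $\omega_0,\dots,\omega_T$ are exchangeable and the rank is uniform. For a subset of the edges, first condition on the directions of the others.
\end{proof}

Step (1) takes polynomial time. As in \cite{mw}, match each edge to one of $O_i$ copies of an endpoint $i$. Every member of the fiber corresponds to $\prod_iO_i!$ perfect matchings of this bipartite graph. By \cite{jsv}, a perfect matching of a bipartite graph can be sampled to within total variation $\eta$ of uniform in time polynomial in its size and $\log(1/\eta)$. The effect on the level can thus be made smaller than $e^{-n}$, and we ignore it.

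\subsection{Two statistics and their interpretation}\label{sec:stats}

Both statistics start from preliminary label estimates. Fix a small $\delta>0$ and assign each edge independently to $A^{(1)}$, $A^{(2)}$, or $A^{(3)}$ with probabilities $1-2\delta$, $\delta$, and $\delta$. Lemma \ref{lem:init} computes from $(A^{(1)},A^{(2)})$ a list of at most eight vectors $s\in[-1,1]^n$, one of which is correlated with the receiving labels.

\paragraph{The probe statistic.} A \textbf{probe} is a node $i$ that has exactly four edges in $A^{(1)}$,
\[u'\to i\to u\qquad\text{and}\qquad k\to i\to k',\]
where the four neighbors are distinct, $u$ and $u'$ are leaves of $A^{(1)}$, and $k$ and $k'$ are not. The set of probes is constant on the fiber of $A^{(1)}$. The leaf edges never change direction, while the path through $k$ and $k'$ can be reversed. Define
\begin{equation}\label{eq:probe}
\Delta_s(u,u')=\sum_{j,j'}A^{(3)}_{uj}A^{(3)}_{u'j'}(s_j-s_{j'}),\qquad
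Z=\sum_s\ \sum_{\text{probes}}\Delta_s(u,u')\,\Delta_s(k',k).
\end{equation}
The \textbf{probe test} applies \textsc{reorient} to $A^{(1)}$ with this statistic. The sum over $s$ pools the lists computed from all $T+1$ orientations. Each factor in \eqref{eq:probe} estimates the difference between where $i$ sends and where it receives. The test asks whether the two estimates agree more often before resampling than after.

\paragraph{The movement score.} Let $\lambda$ be the block contrast of Definition \ref{def:model} below. Belief propagation on the undirected graph $G$ iterates
\begin{equation}\label{eq:bp}
x_{ji}=\tanh\Big(\sum_{l\sim j,\ l\ne i}w_{lj}\Big),\qquad w_{ji}=\operatorname{artanh}(\lambda x_{ji}).
\end{equation}
The message $x_{ji}$ estimates the label of $j$ without using its neighbor $i$. Section \ref{app:bp} specifies the initialization. Ignoring loops, define
\begin{equation}\label{eq:move}
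f_i^{\rm out}=\sum_{i\to j}w_{ji},\qquad f_i^{\rm in}=\sum_{j\to i}w_{ji},\qquad
L_i=\frac{\cosh(f_i^{\rm out}-f_i^{\rm in})}{\cosh(f_i^{\rm out}+f_i^{\rm in})},\qquad F=\sum_iL_i.
\end{equation}
The \textbf{score test} applies \textsc{reorient} to $A$ with the statistic $F$ and $T\to\infty$. Like the movement score of \cite{rqy}, $L_i$ compares a sending position with a receiving position. It is also an approximate likelihood ratio for the event that $i$ is asymmetric. The messages do not use the directions, and this is why their errors do not swamp the signal.

\section{Stochastic co-Blockmodel}\label{sec:model}

\subsection{A model with few asymmetric nodes}

The alternative is the degree corrected model of \cite{rqy} with two balanced blocks. The edge counts are Poisson, as in \cite{kn}.

\begin{definition}\label{def:model}
Fix $d>0$, $0<|\lambda|<1$, and a law for $\theta=(\theta^y,\theta^z)$ with compact support in $(0,\infty)^2$ and $\E\theta^y=\E\theta^z=1$. Let $\eps=\eps_n\in[0,1/2]$. Under $\bP_\eps$, each node independently draws weights $\theta_i$ and, independently of them, a uniform receiving label $z_i\in\{\pm1\}$. Its sending label is $y_i=-z_i$ with probability $\eps$ and $y_i=z_i$ otherwise. Given these marks, the $A_{ij}$ are independent Poisson variables with means
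\[\popa_{ij}=\frac dn\,\theta_i^y\theta_j^z(1+\lambda y_iz_j).\]
Node $i$ is \textbf{asymmetric} if $y_i\ne z_i$.
\end{definition}

The expected number of asymmetric nodes is $\eps n$, and $\bP_0\in\cH$. The tests may be tuned to the fixed parameters and to $\lim\eps_n$. Their validity does not depend on the tuning.

\subsection{Detecting asymmetric nodes with \textsc{reorient}}

\subsubsection{Population notation}

Assume that $\rho=\lim(1-2\eps_n)$ exists. Write $m_{yy}=\E(\theta^y)^2$, $m_{zz}=\E(\theta^z)^2$, and $m_{yz}=\E\theta^y\theta^z$. Define
\[\kappa=d\lambda^2\big(\sqrt{m_{yy}m_{zz}}+\rho^2m_{yz}\big),\qquad \gamma=d\,m_{yz}.\]
The Kesten--Stigum parameter $\kappa$ is the growth rate of squared label correlations, summed over paths. The parameter $\gamma$ is the growth rate of the number of directed paths.

\subsubsection{Definition of detectable}

\begin{definition}
The asymmetric nodes are \textbf{detectable} if there are tests whose rejection probability tends to zero uniformly over $\cH$ and tends to one under $\bP_\eps$. A test is \textbf{conditional} with level $\alpha$ if its rejection probability is at most $\alpha$ under the uniform law on every fiber.
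\end{definition}

Any test whose rejection probability equals $\alpha$ throughout $\cH$ is conditional. To see this, fix $G$ and compare the coefficients of each monomial $\prod_ia_i^{O_i}$.

\subsubsection{Asymptotic performance}

\begin{theorem}\label{thm:boundary}
Let $A$ be drawn from the model in Definition \ref{def:model}.
\begin{enumerate}
\item[(a)] If $\kappa<1$, or $\gamma<1$, or $\eps\sqrt n$ is bounded, then the asymmetric nodes are not detectable.
\item[(b)] If $\kappa>1$, $\gamma>1$, and $\eps\sqrt n\to\infty$, then they are detectable in polynomial time by the probe test.
\end{enumerate}
\end{theorem}

The theorem covers every number of asymmetric nodes, up to independent partitions at $\eps=1/2$. It can be possible to prove that asymmetric nodes exist without being able to name one. By \eqref{eq:lr} below, the posterior probability that $i$ is asymmetric is at most $\eps C^{O_i+1}$. If $\eps\le n^{-c}$, this tends to zero for all nodes at once.

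The next theorem treats the scale $\eps\asymp n^{-1/2}$ when $\theta^y=\theta^z=\theta$. Consider the tree whose root has $\text{Poisson}(2d\theta)$ children and whose other nodes have $\text{Poisson}(2d\theta^*)$ children, with independent size biased weights $\theta^*$. Broadcast a uniform label from the root with correlation $\lambda$ along each edge. For a child $j$ of the root, let $x_j$ be the limit as $R\to\infty$ of the posterior mean of its label, given its subtree and the labels at depth $R$ in that subtree. Put $w_j=\operatorname{artanh}(\lambda x_j)$ and
\[J=\E\left[\frac{\frac12+\frac12\prod_j\cosh(2w_j)-\prod_j\cosh^2w_j}{\cosh^2(\sum_jw_j)}\right].\]

\begin{theorem}\label{thm:power}
Suppose that $\theta^y=\theta^z$, $\kappa>1$, and $\eps\sqrt n\to h\in(0,\infty)$. Fix $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] The score test $\phi^*$ runs in polynomial time and has level $\alpha$ under $\cH$. For every sequence $\phi$ of conditional tests with level $\alpha$,
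\[\liminf_{n\to\infty}\ (\E_\eps\phi^*-\E_\eps\phi)\ge0.\]
\item[(b)] If step (1) orients the edges by fair coins instead, then the score test has level $\alpha$ under $\cH_0$ and its power tends to
\[\Phi\big(h\sqrt J-\Phi^{-1}(1-\alpha)\big),\]
where $\Phi$ is the normal distribution function and $J>0$. No level $\alpha$ test of $\cH_0$ has greater asymptotic power.
\end{enumerate}
\end{theorem}

The proofs of both theorems are in the supplementary materials. The probe test is conditional, so when $\gamma>1$ the power in part (a) approaches one as $h\to\infty$. Setting all weights to one in Theorem \ref{thm:boundary} gives the simplest picture.

\begin{corollary}
Let $\theta^y=\theta^z=1$ and $\eps\to0$, and put $d^*=\max\{1,1/(2\lambda^2)\}$. If $d<d^*$, the asymmetric nodes are not detectable. If $d>d^*$, they are detectable if and only if $\eps\sqrt n\to\infty$.
\end{corollary}

In the range $1/(2\lambda^2)<d<1$, the blocks can be estimated and $\cH_0$ can be rejected. However, the graph has almost no directed cycles, so a ranking of the nodes explains its directions.

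\section{Discussion}

\subsection{Related methods}

For contingency tables, the Poisson form of $\cH$ is called quasi-symmetry. Conditional Monte Carlo tests of it are classical \cite{sfm}, and Proposition \ref{prop:valid} is the usual argument. Conditional tests have also been used to check the fit of blockmodels \cite{karwa}. What is new here is the choice of statistics and the analysis of power when the table has $O(n)$ counts in $n^2$ cells. Qing \cite{qing} tests the numbers of blocks in the Stochastic co-Blockmodel, which does not address whether its two partitions agree.

Testing for a few unusual nodes resembles sparse mixture detection \cite{dj}, and Kotekal \cite{kot} treats a mixture motivated by comparing two blockmodels. That theory has independent observations with a known null law. It gives the easy lower bound at $\sqrt n$, but no test for a graph with unknown labels and weights.

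The Kesten--Stigum threshold for undirected graphs was established in \cite{mns15,mas,mns18}, and with degree correction in \cite{glm}. Thresholds that involve squared label correlations, as $\kappa$ does, appear for multilayer and multiview models \cite{ghl,ysl}. Our lower bound for $\kappa<1$ is a second moment calculation in the style of \cite{mns15}. Lemma \ref{lem:init} starts from a matrix of self-avoiding paths, as in \cite{mas}, and then uses held out edges in place of a trace method. Refining a weak estimate by belief propagation is due to Mossel, Neeman, and Sly \cite{mns16}. Theorem \ref{thm:power} relies on the theorem of Yu and Polyanskiy \cite{yp} that this refinement is optimal down to the threshold. Those results control sums over nodes up to $o(n)$. Section \ref{app:power} shows why that accuracy suffices for optimal testing at the scale $\sqrt n$.

\subsection{Conclusion}

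The asymmetries that co-clustering is designed to find can be tested in graphs too sparse for accurate clustering. The results have limits. The power statements concern two balanced blocks and bounded weights, although the null hypothesis has neither restriction. The cases $\kappa=1$ and $\gamma=1$ are left open, as is optimal power when $\theta^y\ne\theta^z$ under the alternative. The matching sampler is polynomial but slow, and we have not applied the tests to data.

\newpage
\appendix
\begin{center}\LARGE\textbf{Supplementary materials}\end{center}

\section{Preliminaries and lower bounds}

Constants $c,C>0$ depend only on the fixed parameters and on $\delta$. Products of vectors are entrywise, and ``w.h.p.'' means with probability tending to one. The population matrix has rank at most two:
\[\popa=\frac dn\Big(\theta^y(\theta^z)^T+\lambda(\theta^yy)(\theta^zz)^T\Big).\]
Splitting the edges at random gives graphs that are independent given the marks. Each follows the same model with a smaller $d$. Degrees have bounded exponential moments of every order, and the maximum degree is $O(\log n/\log\log n)$ w.h.p.

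We use the standard local limit of inhomogeneous random graphs \cite[Chapter 3]{vdh}. The average over nodes of a uniformly integrable function of the marked ball of fixed radius converges in probability to its expectation on the following tree. A node with weights $\theta$ sends edges to $\text{Poisson}(d\theta^y)$ children, whose weights are size biased by their $\theta^z$. It receives edges from $\text{Poisson}(d\theta^z)$ children, whose weights are size biased by their $\theta^y$. Split each node into a sending \emph{role} with label $y_i$ and a receiving role with label $z_i$. Given the tree and the weights, the labels form a symmetric Markov chain on the tree of roles. The correlation is $\lambda$ along an edge and $\rho$ between the two roles of a node.

\begin{proof}[Proof of Theorem \ref{thm:boundary}(a)]
If a likelihood ratio against a member of $\cH$ has bounded second moment, then Cauchy--Schwarz rules out detection.

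\emph{The case $\eps=O(n^{-1/2})$.} Given $(\theta,z)$, the rows of $A$ are independent two component mixtures. So the likelihood ratio of $\bP_\eps$ to $\bP_0$ for $(\theta,z,A)$ is
\begin{equation}\label{eq:lr}
\Lambda=\prod_i\big(1+\eps(q_i-1)\big),\qquad
q_i=r_i\,e^{2d\lambda\theta_i^yz_i\ip{\theta^z}{z}/n},\qquad
r_i=\prod_{i\to j}\frac{1-\lambda z_iz_j}{1+\lambda z_iz_j}.
\end{equation}
Under $\bP_0$ and given $(\theta,z)$, the $q_i$ are independent with mean one and bounded moments of every order. Hence $\E_0\Lambda^2\le(1+C\eps^2)^n=O(1)$.

\emph{The case $\kappa<1$.} Condition on $\theta$ and compare with the model with $\lambda=0$, which is in $\cH$. Let $(y',z')$ be an independent copy of the labels. For any $b>0$, the second moment of the likelihood ratio is
\[\E\exp\Big(\frac{d\lambda^2}n\ip{\theta^y}{yy'}\ip{\theta^z}{zz'}\Big)\le\E\exp\Big(\frac{d\lambda^2}{4n}X^2\Big),\qquad X=b\ip{\theta^y}{yy'}+b^{-1}\ip{\theta^z}{zz'}.\]
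The signs $y_iy_i'$ and $z_iz_i'$ are uniform with correlation $\rho_n^2$, where $\rho_n=1-2\eps$. For $st\ge0$,
\[\E e^{sy_iy_i'+tz_iz_i'}=\cosh s\cosh t\,(1+\rho_n^2\tanh s\tanh t)\le e^{(s^2+t^2+2\rho_n^2st)/2}.\]
Take $b^4=m_{zz}/m_{yy}$. Then, w.h.p.\ over $\theta$, $X$ is subgaussian with variance proxy $(2+o(1))n\kappa/(d\lambda^2)$. So the second moment is at most $(1-\kappa+o(1))^{-1/2}$.

\emph{The case $\gamma<1$.} Given the marks, the expected number of directed cycles of length at least two is at most $\sum_{k\ge2}\operatorname{tr}(\popa^k)/k$. The two nontrivial eigenvalues of $\popa$ tend to $\gamma$ and $\gamma\lambda\rho$, so this sum is bounded w.h.p. By Harris's inequality, there is no such cycle with probability at least $c$. Fix any graph without such cycles, and order its nodes so that all edges point forward. Letting the ratios of consecutive scores tend to infinity shows that the point mass at this graph is a limit of members of $\cH$. A level $\alpha$ test therefore rejects it with probability at most $\alpha$. Its power is at most $1-c(1-\alpha)$.
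\end{proof}

\section{Preliminary label estimates}

\begin{lemma}\label{lem:init}
If $\kappa_1=(1-2\delta)\kappa>1$, then a polynomial time algorithm maps $(A^{(1)},A^{(2)})$ to at most eight vectors in $[-1,1]^n$ such that, w.h.p., one of them has $|\ip s{\theta^zz}|\ge cn$.
\end{lemma}

\begin{proof}
\emph{Step 1: a subspace of dimension $o(n)$.} On the limiting tree of $A^{(1)}$, let $K(p,p')$ be the correlation of the labels of roles $p$ and $p'$. It is the product of the factors $\lambda$ and $\rho$ along the path between them. Classify the steps of a path as forward or backward. The expected sum of $K^2$ over paths then evolves by the matrix
\[\Gamma=(1-2\delta)d\lambda^2\begin{pmatrix}\rho^2m_{yz}&m_{zz}\\ m_{yy}&\rho^2m_{yz}\end{pmatrix}.\]
Its eigenvalues are $\kappa_1$ and a number in $[-\kappa_1,0]$. So the entries of $\Gamma^t$ are at most $C\kappa_1^t$, and for odd $t$ the off-diagonal entries are at least $c\kappa_1^t$. It follows that the expected sum of $K^2$ from a role of the root to the roles at depth $t$ is at most $C\kappa_1^t$, whatever the root's weights. For even $\ell$, the sum from the receiving role of the root to the receiving roles at depth $\ell$ has expectation at least $c\kappa_1^\ell$.

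Fix an even $\ell$. Let $M_{ij}$ be $\kappa_1^{-\ell}$ times the sum, over self-avoiding paths of length $\ell$ between $i$ and $j$ in $A^{(1)}$, of the product of factors from the receiving role of $i$ to that of $j$. This matrix is symmetric. With $v=\theta^zz$, the local limit gives, w.h.p.,
\[\ip v{Mv}\ge cn,\qquad\|M\|_F^2\le C\kappa_1^{-\ell}n,\qquad\|Mv\|^2\le Cn,\]
with constants that do not depend on $\ell$. For the third bound, let $o$ be the receiving role of the root, let $j,j'$ be receiving roles at depth $\ell$, and let $p$ be the role where their paths separate. Then
\[K(o,j)K(o,j')K(j,j')=K(o,p)^2K(p,j)^2K(p,j')^2.\]
Sum over the depth $t$ of $p$. Since offspring numbers are Poisson, the limit of $\|Mv\|^2/n$ is at most $C\kappa_1^{-2\ell}\sum_t\kappa_1^t\kappa_1^{2(\ell-t)}\le C$.

Let $\Pi$ project on the eigenvectors of $M$ whose eigenvalues exceed a small constant. Its rank is at most $C\kappa_1^{-\ell}n$. Also $\ip{\Pi v}{Mv}\ge cn$, so $\|\Pi v\|\ge c\sqrt n$. Repeat the construction with the sending roles and $v=\theta^yy$. Let $\Pi_0$ project on the span of the two subspaces and the constant vector. Let $\ell\to\infty$ slowly, so that $\Pi_0$ has rank $n_0\le C\kappa_1^{-\ell}n=o(n)$ w.h.p.

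The constant vector is asymptotically orthogonal to $\theta^yy$ and $\theta^zz$, but not to $\theta^y$ or $\theta^z$. So both $n\times2$ matrices $\Pi_0[\theta^y,\theta^yy]$ and $\Pi_0[\theta^z,\theta^zz]$ have smallest singular value at least $c\sqrt n$. Hence the second singular value of $\Pi_0\popa\Pi_0$ is at least $c$.

\emph{Step 2: shrinking the subspace.} Choose $\tau\to0$ with $\tau^{-3}\max\{\kappa_1^{-\ell},n^{-1/2}\}\to0$. Put $\tau_t=2^{-t}\tau$ and $\delta_t=2^{-t-1}\delta$. Split off from $A^{(2)}$ independent pieces $A_t$ with means $\delta_t\popa$, for $0\le t<t^*=\lceil\log_{256}n\rceil$. Given $\Pi_t$, of rank $n_t$, set $B_t=\Pi_tA_t\Pi_t/\delta_t$. Let $\Pi_{t+1}$ project on the span of the left and right singular vectors of $B_t$ with singular values above $\tau_t$.

Write $N_t=B_t-\Pi_t\popa\Pi_t$. Given the marks and the earlier pieces, for each unit vector $e$,
\[\E\|N_t\|_F^2\le\frac{Cn_t^2}{n\delta_t},\qquad\E\|N_te\|^2+\E\|N_t^Te\|^2\le\frac{Cn_t}{n\delta_t}.\]
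Let $\zeta_t=Cn_t/(n\delta_t\tau_t^3)$. By Markov's inequality, with probability at least $1-5\tau_t$, we have $\|N_t\|_F^2\le\zeta_tn_t\tau_t^2$, and $\|N_te\|^2+\|N_t^Te\|^2\le\zeta_t\tau_t^2$ for the two leading left and two leading right singular vectors $e$ of $\Pi_t\popa\Pi_t$. These events hold for all $t$ w.h.p.

On these events, Weyl's inequality gives $n_{t+1}\le4+2\zeta_tn_t$. We claim that $n_t\le\max\{8,256^{-t}n_0\}$. If this holds at $t$, then $16^t\le16\sqrt n$ and the choice of $\tau$ give $\zeta_t\le2^{-10}$. Thus $n_{t+1}\le\max\{8,n_t/256\}$, proving the claim. In particular $n_{t^*}\le8$.

Since $\|(I-\Pi_{t+1})B_t\|\le\tau_t$, the bounds on $N_te$ give $\|(I-\Pi_{t+1})\Pi_t\popa\Pi_t\|\le3\tau_t$. The same holds for multiplication on the right. The subspaces are nested, so summing over $t$ gives
\[\|\Pi_{t^*}\popa\Pi_{t^*}-\Pi_0\popa\Pi_0\|\le12\tau.\]
The second singular value of $\Pi_{t^*}\popa\Pi_{t^*}$ is therefore at least $c$. This matrix is within $C\|\Pi_{t^*}\theta^zz\|/\sqrt n$ of a rank one matrix, so $\|\Pi_{t^*}\theta^zz\|\ge c\sqrt n$.

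Take an orthonormal basis of the range of $\Pi_{t^*}$, multiply it by $\sqrt n$, clip the entries to $[-b,b]$, and divide by $b$. Clipping changes an inner product with $\theta^zz$ by at most $Cn/b$, so a large constant $b$ works. If $n_{t^*}>8$, return the empty list.
\end{proof}

\section{The probe test}

Assume $\kappa,\gamma>1$ and choose $\delta$ with $(1-2\delta)\min\{\kappa,\gamma\}>1$. Let $\omega$ be the orientation of $A^{(1)}$ and let $\omega'$ be uniform on its fiber. An edge is \emph{reversed} if $\omega$ and $\omega'$ differ on it. A probe is reversed if its path $k\to i\to k'$ is. The names $k$ and $k'$ always refer to $\omega$.

\subsection{Resampling reverses many probes}

\begin{lemma}\label{lem:edges}
W.h.p., at least $cn$ edges are reversed.
\end{lemma}

\begin{proof}
We first show that the model has a directed cycle of length at least $cn$ w.h.p.\ whenever $\gamma>1$. The argument is the depth first search of \cite{aks,ks}. Reserve a small fraction of the edges, keeping $\gamma>1$, and condition on the marks. On the first visit to a node, reveal its out-degree and put at most $b$ of its out-edges on a stack. At each step, remove the top edge and reveal its head. If the stack is empty, start at a new node.

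An edge from $i$ has head $j$ with probability $(1+o(1))\theta^z_j(1+\lambda y_iz_j)/n$. A new node $j$ has a Poisson out-degree with mean $(1+o(1))d\theta_j^y$. Since $dm_{yz}>1$, we can fix a large $b$ and a small $\eta$ so that, during the first $\eta n$ steps, the stack size has bounded increments with conditional mean at least $c$. By Azuma's inequality, the stack then holds at least $c\eta n/2$ edges w.h.p. Their tails lie on one directed path, and each tail contributes at most $b$ edges. So the path has linear length. W.h.p., a reserved edge leads from its last third to its first third and closes a cycle.

Now delete each edge of $A^{(1)}$ with a small probability $\eta'$. The result still has a directed cycle of length at least $cn$ w.h.p. If $A^{(1)}$ has $N$ such cycles, the chance that one survives is at most $N(1-\eta')^{cn}$. Hence $N\ge e^{c_1n}$ w.h.p., for some $c_1>0$. Reversing different cycles gives different members of the fiber. There are at most $Cn$ edges, so for small $c$ at most $e^{c_1n/2}$ orientations differ from $\omega$ on fewer than $cn$ edges.
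\end{proof}

\begin{lemma}\label{lem:probes}
Let $N^*$ count the reversed probes with $y_k\ne y_{k'}$. For every $\eta>0$, $\limsup_n\bP_\eps(N^*\le\eta n)\le C\eta$.
\end{lemma}

\begin{proof}
A \emph{state} consists of the marks, the edges of $A^{(1)}$ listed in random order, and the set of reversed edges. By Lemma \ref{lem:edges} and the local limit, there is a constant $b$ such that the following event $E$ holds w.h.p.: there are at most $Cn$ edges, at least $cn$ probes, and at least $cn$ reversed edges whose tails have degree at most $b$.

Choose a probe $i$, and such a reversed edge $l\to l'$ not incident to $i$. Perform the switch
\[k\to i\to k',\quad l\to l'\qquad\longmapsto\qquad l\to i\to l',\quad k\to k'.\]
Declare the new path reversed, and give the edge $k\to k'$ the reversal status of the old path. Finally, if $y_l=y_{l'}$, negate both labels of $l$.

The nodes $l$ and $l'$ lay on a directed cycle, so they are distinct and are not leaves. Thus $i$ is still a probe, and it is now counted by $N^*$. The switch changes $N^*$ by at most $C$. It only moves a subdivision point, with its two leaves, from one edge to another. So the two fibers are in bijection, and the new set of reversed edges belongs to the new fiber. All entries of $\popa$ are within a constant factor of each other, $l$ has bounded degree, and negating its labels changes $\sum\popa_{ij}$ by $O(1)$. So the probability of the state, given $\theta$, changes by a bounded factor.

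Each resulting state, with its distinguished probe and edge, has at most two preimages. Counting switches from both sides gives
\[cn^2\,\bP_\eps(E,\ N^*\le\eta n)\le C(\eta n+C)\,n.\qedhere\]
\end{proof}

\subsection{Each reversed probe carries signal}

For a probe $g$, let $\vartheta_g=\theta^y_u\theta^y_{u'}\theta^y_k\theta^y_{k'}$ and $X_g=\vartheta_g(y_u-y_{u'})(y_{k'}-y_k)$. Let $Y$ be the sum of $X_g$ over the reversed probes.

\begin{lemma}\label{lem:drift}
$Y\ge c\,\eps N^*-O_P(\sqrt n)$.
\end{lemma}

\begin{proof}
Condition on $(\theta,A^{(1)},\omega')$, which determines the reversed probes. The labels then have density, with respect to their prior, proportional to
\begin{equation}\label{eq:post}
\prod_{i\to j}(1+\lambda y_iz_j)\cdot\exp\Big(-\frac{(1-2\delta)d\lambda}n\ip{\theta^y}y\ip{\theta^z}z\Big).
\end{equation}
Call the labels of $i,u,u'$ the block of the probe. Different probes have disjoint blocks. Let $\bar X_g$ be the conditional mean of $X_g$ given all labels outside its block.

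Suppose that $g$ and $g'$ are distinct and not adjacent. Then $X_{g'}-\bar X_{g'}$ depends on the block of $g$ only through the exponential in \eqref{eq:post}, and it varies by $O(1/n)$. So its covariance with $X_g-\bar X_g$ is $O(1/n)$. A probe is adjacent to at most two others. Therefore the sum of $X_g-\bar X_g$ over reversed probes is $O_P(\sqrt n)$.

Dropping the exponential changes each $\bar X_g$ by at most $C(1+|\ip{\theta^y}y|+|\ip{\theta^z}z|)/n$. This contributes another $O_P(\sqrt n)$. Without the exponential, the leaves sum out, and $(y_i,z_i)$ has density
\[(1+\lambda y_kz_i)(1+\lambda y_iz_{k'})/D,\qquad D=1+\lambda^2\rho_ny_kz_{k'},\qquad\rho_n=1-2\eps,\]
with respect to its prior. Under this law,
\[\E y_i=\frac{\lambda(z_{k'}+\rho_ny_k)}D,\qquad\E z_i=\frac{\lambda(y_k+\rho_nz_{k'})}D,\qquad\E y_u=\lambda\rho_n\E y_i,\qquad\E y_{u'}=\lambda\E z_i.\]
Thus $\E(y_u-y_{u'})=-\lambda^2(1-\rho_n^2)y_k/D$, and the conditional mean of $X_g$ becomes
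\[\vartheta_g\,\lambda^2(1-\rho_n^2)\,\frac{1-y_ky_{k'}}D.\]
This is never negative. Since $1-\rho_n^2\ge2\eps$, it is at least $c\eps$ when $y_k\ne y_{k'}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:boundary}(b)]
Fix $T$ and condition on the marks, $A^{(1)}$, $A^{(2)}$, and the resamples. The rows of $A^{(3)}$ are still independent, and
\[\E\Delta_s(u,u')=\beta_s\,\theta^y_u\theta^y_{u'}(y_u-y_{u'}),\qquad
\beta_s=\lambda\Big(\frac{\delta d}n\Big)^2\big(\ip s{\theta^zz}\ip{\mathbf 1}{\theta^z}-\ip s{\theta^z}\ip{\theta^z}z\big).\]
The $\beta_s$ are bounded, and Lemma \ref{lem:init} gives $\sum_s\beta_s^2\ge c$ w.h.p. Reversing a probe negates its terms in \eqref{eq:probe}. These terms have bounded second moments, and terms from two probes are independent unless the probes share a neighbor. The number of such pairs is at most the sum of the squared degrees, which is $O_P(n)$. So, for each resample $\omega'$,
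\[Z(\omega)-Z(\omega')=2Y\sum_s\beta_s^2+O_P(\sqrt n)\ge c\,\eps N^*-O_P(\sqrt n).\]
By Lemma \ref{lem:probes} and $\eps\sqrt n\to\infty$, this is positive w.h.p. Hence $Z(\omega)$ has rank one w.h.p. The test with $\alpha=1/(T+1)$ has power tending to one for each fixed $T$, and so also when $T\to\infty$ slowly.
\end{proof}

\section{The score test}\label{app:power}

Now $\theta^y=\theta^z=\theta$ and $\eps\sqrt n\to h$. We work under $\bP_0$ unless stated otherwise. Here $y=z$, and the directions are fair coins, independent of $(\theta,z)$ given $G$. By \eqref{eq:lr}, $\Lambda$ is bounded in $L^2$, so events of vanishing $\bP_0$ probability also have vanishing $\bP_\eps$ probability.

\subsection{Belief propagation}\label{app:bp}

The messages are initialized from $G$ alone. Orient $G$ by fresh coins, split its edges as in Section \ref{sec:stats}, and apply Lemma \ref{lem:init}. Call the edges of $A^{(3)}$ held out. Replace each vector $s$ by $(s-\bar s)/2$, where $\bar s$ is its average over the endpoints of held out edges. By the law of large numbers, $\ip s\theta=o_P(n)$, and the average of $\lambda s_js_k$ over held out edges $\{j,k\}$ is $\beta^2+o_P(1)$, where $\beta=\lambda\ip s{\theta z}/n$. Keep the vector with the largest average, and let $\hat\beta$ be the square root of the positive part of that average. Then $|\beta|\ge c$ w.h.p.\ and $\hat\beta=|\beta|+o_P(1)$.

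If $j$ has no held out edge other than $\{i,j\}$, start with $x_{ji}=0$. Otherwise pick one such edge $\{j,j'\}$ at random, draw a sign $\xi$ with mean $s_{j'}$, and start with $x_{ji}=\hat\beta\xi$. Iterate \eqref{eq:bp} on all of $G$ for a number of rounds that grows slowly with $n$. Let $\cG$ consist of $\theta$, $G$, and the randomness used here. Given $\cG$, the labels $z$ and the directions $\omega$ are independent.

We use the following theorem of Yu and Polyanskiy \cite{yp}. Broadcast a uniform sign with correlation $\lambda$, $|\lambda|<1$, on a Galton--Watson tree. Observe the tree, and observe the labels at depth $R$ through independent copies of a nontrivial binary input symmetric channel. Then the posterior mean of the root label converges in law as $R\to\infty$, and the limit does not depend on the channel.

\begin{lemma}\label{lem:local}
Let $r_i$ be as in \eqref{eq:lr}. Suppose that $(c_i)$ is independent of $z$ given $(\cG,\omega)$ and that $\sum_i\E c_i^2=O(n)$. Then $\E|\sum_ic_i(r_i-L_i)|=o(n)$. Moreover, $\operatorname{Var}(F\mid\cG)/n\to J>0$ in probability.
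\end{lemma}

\begin{proof}
Let $L_i^R$ be the score \eqref{eq:move} computed from messages that start with the true labels at distance $R$ from $i$. All of $r_i$, $L_i$, and $L_i^R$ are at most $C^{\deg i}$, so they have bounded moments.

Explore a ball of fixed radius in $G$. The unexplored held out edges at its boundary are independent of $A^{(1)}$ and $A^{(2)}$ given the marks. So, for each of the eight candidate vectors, the initial signs on the boundary are asymptotically independent outputs of one symmetric channel. This channel either erases $z_j$ or returns a sign with mean $\beta z_j$. The iteration \eqref{eq:bp} computes the posterior means on the tree, up to a global sign that does not affect $L_i$.

The noisy posterior mean is a conditional expectation of the noiseless one. Their mean squared difference is therefore the difference of their second moments, and it tends to zero by \cite{yp}. The convergence is uniform over $|\beta|\ge c$, because a larger $|\beta|$ gives a more informative channel. The noiseless means form a bounded reverse martingale and converge in $L^2$. If the number of rounds grows slowly enough, it follows that
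\begin{equation}\label{eq:approx}
\lim_{R\to\infty}\limsup_{n\to\infty}\frac1n\sum_i\E(L_i-L_i^R)^2=0.
\end{equation}

For the first claim, \eqref{eq:approx} and H\"older's inequality let us replace $L_i$ by $L_i^R$ and assume that the $c_i$ are bounded. Condition on $\cG$, $\omega$, $(c_i)$, and the labels at distance at least $R$ from $i$. The remaining labels have weights $\prod_{\{j,k\}\in G}(1+\lambda z_jz_k)\exp(-d\lambda\ip\theta z^2/n)$. The exponential varies only by a factor $1+o_P(1)$. When the ball is a tree, the conditional mean of $r_i$ is thus, up to $o_P(1)$,
\[\frac{\sum_{\sigma=\pm1}\prod_{i\to j}(1-\lambda\sigma x_{ji})\prod_{j\to i}(1+\lambda\sigma x_{ji})}{\sum_{\sigma=\pm1}\prod_{j\sim i}(1+\lambda\sigma x_{ji})}=L_i^R,\]
where the $x_{ji}$ are the noiseless messages. If $i'$ is at distance more than $2R$ from $i$, then $r_{i'}-L_{i'}^R$ is fixed by this conditioning. This is so w.h.p.\ for a random pair $i,i'$. Hence $\E(\sum_ic_i(r_i-L_i^R))^2=o(n^2)$.

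For the second claim, note that given $\cG$, the score $L_i$ depends only on the directions at $i$. It is unchanged when all of them are reversed, so its mean given any one direction is constant. Thus two scores are uncorrelated unless their nodes share parallel edges, and there are $O_P(1)$ such pairs. For independent fair signs $\xi_j$,
\[\operatorname{Var}\cosh\Big(\sum_j\xi_jw_j\Big)=\tfrac12+\tfrac12\prod_j\cosh(2w_j)-\prod_j\cosh^2w_j.\]
Together with \eqref{eq:approx} and the local limit, this gives the limit $J$. The variance above is positive as soon as two of the $w_j$ are nonzero. That has positive probability, because $\kappa>1$ makes reconstruction on the tree possible \cite{ekps}.
\end{proof}

\subsection{The likelihood ratio}

Write $\tilde r_i$, $\tilde L_i$, and $\tilde F$ for these quantities minus their averages over the directions, and put $S=\eps\tilde F$. The next lemma says that the likelihood ratio depends on the directions only through an increasing function of $F$.

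\begin{lemma}\label{lem:lr}
For each $b>0$, there are nonnegative functions $W_b$ of $\cG$, bounded uniformly in $n$, such that
\[\lim_{b\to\infty}\limsup_{n\to\infty}\E\big|\E[\Lambda\mid\cG,\omega]-W_b\,e^{\min(S,b)}\big|=0.\]
Given $\cG$, the variable $S$ is asymptotically $N(0,h^2J)$.
\end{lemma}

\begin{proof}
Expanding \eqref{eq:lr} gives
\[\log\Lambda=\eps\sum_i(q_i-1)-\frac{\eps^2}2\sum_i\E[(q_i-1)^2\mid\theta,z]+o_P(1),\]
which is tight. Since $\ip\theta z/n=o_P(1)$, the variance of $\eps\sum_i(q_i-r_i)$ given $(\theta,z)$ is $o_P(1)$. Hence
\[\log\Lambda=S+X(z)+V+o_P(1),\qquad X(z)=\eps\sum_i(\tilde r_i-\tilde L_i),\]
where $V$ depends on $(\cG,z)$ but not on $\omega$. Both $S$ and $X(z)$ have bounded second moments, so $V$ is tight.

Let $z'$ be an independent draw from the law of $z$ given $\cG$. Condition on $(\cG,z,z')$, so that only the fair directions are random. Each of $S$, $X(z)$, and $X(z')$ is a sum of $n$ terms with dependency graph $G$. W.h.p.\ the maximum degree is $n^{o(1)}$ and each term is at most $n^{-1/2+o(1)}$. For $n$ terms bounded by $a$ with a dependency graph of maximum degree $D$, the $k$th cumulant of the sum is at most $C_kn(D+1)^{k-1}a^k$ \cite{jan}. So all cumulants of order $k\ge3$ vanish in the limit, for every linear combination. The three sums are asymptotically jointly Gaussian. With Lemma \ref{lem:local}, this proves the claim about $S$.

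The conditional covariance of $X(z)$ and $X(z')$ is the average over $\omega$ of
\[\eps^2\sum_ic_i\big(r_i(z)-L_i\big),\qquad c_i=\sum_{j:\ \operatorname{dist}(i,j)\le1}\big(\tilde r_j(z')-\tilde L_j\big).\]
It tends to zero by Lemma \ref{lem:local}. So $X(z)$ and $X(z')$ are asymptotically independent, given $(\cG,z,z')$.

Let $\chi$ be continuous with values in $[0,1]$, equal to one on $[-b,b]$ and zero outside $[-2b,2b]$. Put $g(x)=e^x\chi(x)$ and $\Lambda_b=g(V)\,g(X(z))\,e^{\min(S,b)}$. Then $\Lambda_b$ is bounded and equals $\Lambda\psi+o_P(1)$, where $\psi\in[0,1]$ equals one when $|V|$, $|X(z)|$, and $S$ are at most $b$. Since $\Lambda$ is bounded in $L^2$, $\limsup_n\E|\Lambda-\Lambda_b|\to0$ as $b\to\infty$. Finally,
\[\E[\Lambda_b\mid\cG,\omega]=e^{\min(S,b)}\,\E[g(V)g(X(z))\mid\cG,\omega].\]
The variance of the last factor over $\omega$ is an average over $z$ and $z'$, with bounded weights, of the conditional covariance of $g(X(z))$ and $g(X(z'))$. It tends to zero. So this factor can be replaced by its mean $W_b$ over $\omega$.
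\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
The level in (a) follows from Proposition \ref{prop:valid}, and the level in (b) from the same exchangeability argument. As $T\to\infty$, the Monte Carlo $p$-value approaches the exact randomized $p$-value, which is uniform under $\bP_0$. The two tests agree w.h.p.\ under $\bP_0$, and hence under $\bP_\eps$. So we may take $\phi^*$ to reject on exactly the top $\alpha$ fraction of each fiber, ordered by $F$.

Given $\cG$ and the fiber, $\omega$ is uniform, and $W_be^{\min(S,b)}$ is a nondecreasing function of $F$. By the Neyman--Pearson lemma, every conditional test $\phi$ with level $\alpha$ satisfies
\[\E_0\big[(\phi^*-\phi)\,W_b\,e^{\min(S,b)}\big]\ge0.\]
Lemma \ref{lem:lr} then gives part (a).

For part (b), the law of $G$ in $\cH_0$ is arbitrary, so every level $\alpha$ test has level $\alpha$ given $G$. The same argument, applied to all orientations of $G$, proves optimality. By Lemma \ref{lem:lr}, the limit law of $S$ under $\bP_\eps$ is $N(0,h^2J)$ tilted by $e^s$, which is $N(h^2J,h^2J)$. The critical value of $S$ tends to $h\sqrt J\,\Phi^{-1}(1-\alpha)$, and the formula for the power follows.
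\end{proof}

\end{document}
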